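\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\PR}{Propose\&Reject}

\title{The Unavoidable Privacy Loss of Stable Marriage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fahrenkrog-Petersen et al.\ showed that colluding hospitals can learn residents' preferences by rerunning a stable marriage algorithm. They asked how much the best possible algorithm has to reveal about a given preference matrix. We answer this question in their centralized model, where all hospitals collude, all lists are strict and complete, and the residents' lists stay fixed. We also allow unequal sides and $k$ seats per hospital.

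Given enough runs, every stable algorithm reveals each list down to the worst partner that the resident can get in a serial dictatorship. The resident-proposing Gale-Shapley algorithm reveals nothing else, so it is optimally private on every instance. We then quantify this loss for $n$ residents with independent uniformly random lists. In a balanced one-to-one market, only $O(1)$ entries per list stay hidden in expectation. With spare seats and fixed $k$, there is a sharp threshold in the ratio of residents to seats, equal to $1/e$ for $k=1$. Below it, $O(1)$ entries per list are exposed in expectation, however long the attack lasts. For ratios strictly between the threshold and one, the best attack on the best algorithm learns $\Theta(\min\{\sqrt T,n\})$ entries per list in expectation in $T$ runs, provided $T\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}

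A clearinghouse that matches residents to hospitals, or students to schools, is trusted with confidential rankings. It can hide its computation, but it has to announce a matching, and a stable matching carries information about the rankings behind it. If the matching is recomputed many times, one side can treat the clearinghouse as an oracle for the preferences of the other side.

Fahrenkrog-Petersen, Figiel, Melnyk, Milentijevi\'c and Schmid~\cite{source} introduced this attack. They showed that colluding hospitals learn everything when the hospitals propose in the Gale-Shapley algorithm. When the residents propose, the outcome depends on the instance: identical lists leak completely, while lists with distinct first choices leak only those choices. Apart from instances that split into clusters, they examined the cases in between by simulation. They called for stable algorithms with better privacy, and asked how much the best possible algorithm must reveal on a given preference matrix.

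\paragraph{Our Contribution}
We answer this question for every matrix. There are $n$ honest residents with fixed lists and $m$ colluding hospitals with $k$ seats each, and all lists are strict and complete. The model of~\cite{source} is the case $k=1$, $m=n$. The \emph{exposed part} of a matrix is obtained by cutting each list after the worst partner that its owner can get in a serial dictatorship. Our results are the following.
\begin{itemize}
\item A single attack learns the exposed part from every stable algorithm, with one matching iteration per entry. The resident-proposing Gale-Shapley algorithm reveals nothing beyond the exposed part. Against an attacker with $nm$ iterations, no stable algorithm is more private on any instance (Theorem~\ref{thm:exact}).
\item If there are no spare seats, the attack runs in polynomial time. For uniformly random lists with $k=1$ and $m=n$, it recovers all but an expected $O(1)$ entries of each list (Theorems~\ref{thm:poly} and~\ref{thm:balanced}).
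\item For uniformly random lists and fixed $k$, the loss has a sharp threshold $\rho_k$ in the load $\rho=\lim n/(km)$, with $\rho_1=1/e$. The expected number of exposed entries per list tends to an explicit constant if $\rho<\rho_k$, and is linear in $n$ if $\rho>\rho_k$. For $k=1$ the constant is less than $e$ (Theorem~\ref{thm:threshold}).
\item In these random markets with $\rho_k<\rho<1$, the resident-proposing algorithm limits every attack of $T$ iterations to an expected $O(\sqrt T)$ entries per list. For $T\ge n^\varepsilon$, an attack learns $\Omega(\min\{\sqrt T,n\})$ entries of most lists from every stable algorithm (Theorem~\ref{thm:rate}).
\end{itemize}
In this model, a different stable algorithm therefore cannot improve long-run privacy. In random markets, enough spare seats can.

\paragraph{Example}
Consider four residents and four hospitals with one seat each. The exposed entries are underlined.
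\[
\begin{array}{ll}
h_1:\ \underline{1\succ 4}\succ 3\succ 2 \qquad & h_2:\ \underline{1\succ 2\succ 4}\succ 3\\[3pt]
h_3:\ \underline{2\succ 4}\succ 3\succ 1 & h_4:\ \underline{3}\succ 1\succ 2\succ 4
\end{array}
\]
To learn the second choice of $h_3$, the attacker has to keep $h_3$ out of hospital $2$. Ranking $h_3$ last is not enough, because someone else has to take the seat. Resident $h_2$ takes it if hospital $1$ is occupied, and $h_1$ can occupy hospital $1$. So hospital $2$ ranks $h_2$ first, the other hospitals rank $h_3$ first, and hospital $1$ ranks $h_1$ second. Every stable matching now gives $h_3$ its second choice. We call such a chain of occupied hospitals a \emph{wall}. No wall formed by the other three residents contains both $2$ and $4$, and so the order of the last two entries of $h_3$ can be kept secret.

\section{Related Work}

Stable marriage and the \PR{} algorithm are due to Gale and Shapley~\cite{gs}; see~\cite{gi} for background. The closest work is~\cite{source}. Its attack on the hospital-proposing algorithm ranks a resident last at the hospitals already identified and first at all others. Its Targeted-Propose heuristic also tries to occupy the identified hospitals with other residents. Our probes build on these two ideas, and walls describe exactly when the occupation can be enforced.

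Other work on private matching protects the computation or weakens the output. Cryptographic protocols~\cite{golle,des} hide everything except the matching, which is all that our attacks use. Kannan et al.~\cite{kmrw} use differential privacy and obtain approximate stability. Haupt and Hitzig~\cite{hh} study what the designer learns while eliciting preferences. Gonczarowski and Thomas~\cite{gt} bound the worst-case number of bits that describe how one applicant can affect the matching. Query models have also been used to find a stable matching from blocking pairs~\cite{egk} and to optimize over serial dictatorships~\cite{cr}.

Our characterization connects privacy to house allocation, where serial dictatorships produce exactly the Pareto optimal matchings~\cite{as}. For $k=1$ and $m\ge n$, our cutting point is the last reachable position of Asinowski, Keszegh and Miltzow~\cite{akm}. Lemma~\ref{lem:trade} is the standard trading-cycle argument, as in their Lemma~7, and the matching test in Theorem~\ref{thm:poly} adapts their criterion for avoidable houses.

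Manurangsi and Suksompong~\cite{ms} proved that envy-free assignments in random house allocation appear at $m=en$. The upper bound in Theorem~\ref{thm:threshold}(a) is a version with capacities of their existence result, and uses the idea of discarding overdemanded houses from~\cite{gsv,ms}. The absence of an envy-free assignment does not give an attack, since discarding a house moves all its claimants on, whereas a hospital has to keep $k$ of them. The results above the threshold need a separate construction. Our fast attack acts on a sample from its posterior, an idea that goes back to Thompson~\cite{thompson}.

\section{Privacy Attacks}

\subsection{Model}

\paragraph{Stable matching}
There is a set $H$ of $n$ honest agents, called residents, and a set $D$ of $m$ dishonest agents, called hospitals. Each hospital has $k$ seats and is \emph{full} if all of them are taken. Every agent strictly ranks the whole other side and prefers any partner to none. We write $\Pi$ for the matrix of the residents' lists and $\Pi^D$ for that of the hospitals. A pair $(h,d)$ \emph{blocks} a matching if $h$ prefers $d$ to its assignment, and $d$ has a free seat or prefers $h$ to one of its residents. A matching without a blocking pair is \emph{stable}.

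\paragraph{Adversarial model}
The matrix $\Pi$ is fixed and secret. In each \emph{iteration}, the attacker chooses $\Pi^D$ and sees the matching returned by a central server. A \emph{stable algorithm} is any rule for the server that always returns a stable matching. It may use randomness and remember earlier iterations. As in~\cite{source}, a hospital cannot declare a resident unacceptable. Otherwise every list would leak, since the hospitals already identified could refuse the resident while all others rank it first.

\paragraph{Learning}
An attack \emph{learns} the entries that it outputs, and it must never output a wrong entry. Our attacks maintain a known prefix $K_h$ of the list of each resident $h$, initially empty. We also treat $K_h$ as a set. The entry after $K_h$ is the \emph{next choice} of $h$. A \emph{completion} of $K=(K_h)_{h\in H}$ is any matrix with these prefixes.

\subsection{Walls and the exposed part}

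A \emph{wall} is a linearly ordered set $W\subseteq D$ together with $k$ \emph{guards} for each $d\in W$, subject to the following conditions. The guards are distinct residents, and the hospital of a guard is its \emph{post}. Every hospital that a guard prefers to its post lies in $W$ and precedes the post. The wall \emph{avoids} $h$ if $h$ is not a guard. Define
\[
\dep(h)=\max\{i\le m:\ \text{some wall avoiding $h$ contains the first $i-1$ choices of $h$}\}.
\]
The empty wall shows that $\dep(h)\ge1$. The \emph{exposed part} $\Ex(\Pi)$ consists of the first $\dep(h)$ entries of each list. Lemma~\ref{lem:gs} shows that this agrees with the description in the introduction.

An initial segment of a wall is a wall. Walls with disjoint sets of guards can be \emph{merged} into a wall on their union: concatenate them, and keep only the first occurrence of each hospital, with its guards.

\begin{lemma}\label{lem:trade}
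Suppose that $k$ residents are posted at each hospital of a set $W$, that no resident has two posts, and that every hospital which one of them prefers to its post lies in $W$. Then the posts can be permuted in polynomial time, making nobody worse off, so that $W$ becomes a wall.
\end{lemma}
\begin{proof}
Draw an arc $d\to d'$ if a resident posted at $d$ prefers $d'$. While there is a directed cycle, move one such resident along each of its arcs. This decreases the sum of the ranks of the posts, so it happens at most $nm$ times. Once the graph is acyclic, order $W$ so that all arcs point backwards.
\end{proof}

\section{Theoretical Results}

\subsection{The Gale-Shapley Algorithm}

From now on, \PR{} means the version in which residents propose. An unmatched resident proposes to the best hospital that has not rejected it, and each hospital keeps its $k$ best proposers. The result does not depend on the order of the proposals~\cite{gi}. A hospital rejects only when it is full, and it then stays full. If all hospitals submit the same list, the result is the \emph{serial dictatorship} for that list: each resident in turn takes its best hospital with a free seat.

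\begin{lemma}\label{lem:gs}
For every $\Pi^D$, resident $h$ makes at most $\dep(h)$ proposals in \PR. Moreover, $\dep(h)$ is the worst rank that $h$ gets in any serial dictatorship, where being unmatched counts as rank $m$.
\end{lemma}
\begin{proof}
Suppose that $h$ is about to make its $i$th proposal. Let $W$ be the set of full hospitals, and post at each of them the residents it holds. These do not include $h$. Every hospital that has rejected someone lies in $W$. So Lemma~\ref{lem:trade} applies, and $W$ contains the first $i-1$ choices of $h$. Hence $i\le\dep(h)$. In particular, no serial dictatorship gives $h$ a rank larger than $\dep(h)$.

Conversely, take a wall that attains $\dep(h)$, and let its guards choose first, in the order of their posts. By induction, each guard takes its post. The first $\dep(h)-1$ choices of $h$ are then full before its turn.
\end{proof}

\subsection{Algorithm-Independent Leakage}

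We now show that a wall keeps residents out in every stable matching. Let $W$ be a wall avoiding the residents $h_1,\dots,h_r$, and let $S_1,\dots,S_r\subseteq W$. In a \emph{probe}, each hospital $d$ ranks the residents in three classes:
\begin{enumerate}
\item the residents $h_i$ with $d\notin S_i$, in the order $h_1,\dots,h_r$;
\item its own guards, if $d\in W$;
\item everyone else.
\end{enumerate}

\begin{lemma}\label{lem:probe}
In every stable matching for a probe, $h_i$ gets its best hospital outside $S_i$ that is not filled by residents among $h_1,\dots,h_{i-1}$, if there is such a hospital.
\end{lemma}
\begin{proof}
We first show, by induction along the wall, that every $d\in W$ is filled by residents of its first two classes. A guard of $d$ is in the third class at all earlier hospitals, so it gets nothing better than $d$. If $d$ had a free seat or a resident of the third class, one of its $k$ guards would not be matched to $d$. That guard and $d$ would block.

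It follows that $h_i$ is not matched into $S_i$, where it is in the third class. So $h_i$ gets nothing better than the hospital $d$ named in the statement. If $h_i$ does not get $d$, then $d$ has a free seat or holds a resident outside $\{h_1,\dots,h_i\}$. In both cases $(h_i,d)$ blocks.
\end{proof}

The attacker has to build walls from partial knowledge. Call a wall \emph{known} if the post of every guard $g$ lies in $K_g$. A known wall is a wall in every completion of $K$, including $\Pi$. A resident $h$ with $K_h\ne D$ is \emph{readable} through a known wall if the wall avoids $h$ and contains $K_h$. By Lemma~\ref{lem:probe} with $r=1$ and $S_1=K_h$, one iteration then gives the next choice of $h$.

\begin{lemma}\label{lem:exit}
Let $\Pi'$ be a completion of $K$, and let $|K_h|<i\le m$. Suppose that, in $\Pi'$, a wall $W$ avoids $h$ and contains its first $i-1$ choices. Then some initial segment of $W$ is a known wall through which either $h$ is readable, or a guard $g$ of $W$ whose post is outside $K_g$ is readable.
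\end{lemma}
\begin{proof}
If $W$ is known, then $h$ is readable through it. Otherwise, let $d$ be the first hospital of $W$ that has a guard $g$ with $d\notin K_g$. The segment before $d$ is known and avoids $g$. It contains $K_g$, since in $\Pi'$ the guard prefers all of $K_g$ to $d$.
\end{proof}

\begin{theorem}\label{thm:exact}
The following hold for all $n,m,k$ and every matrix $\Pi$.
\begin{enumerate}
\item[(a)] Every completion of $\Ex(\Pi)$ has exposed part $\Ex(\Pi)$, and gives the same matching as $\Pi$ under \PR{} for every $\Pi^D$.
\item[(b)] A single deterministic attack learns $\Ex(\Pi)$ from every stable algorithm in $\sum_h\dep(h)\le nm$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:gs}, an execution on $\Pi$ reads only exposed entries. The execution on any completion of $\Ex(\Pi)$ is therefore identical. In particular, all serial dictatorships give the same ranks, so the values $\dep(h)$ agree as well.

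(b) While some resident is readable, the attacker learns its next choice. If $h$ is readable, then $\dep(h)\ge|K_h|+1$, so only exposed entries are read. As long as $|K_h|<\dep(h)$ for some $h$, Lemma~\ref{lem:exit} with $\Pi'=\Pi$ shows that some resident is readable. The attack thus stops exactly when $K=\Ex(\Pi)$.
\end{proof}

\begin{corollary}
For every stable algorithm and every attack on \PR, there is an attack on that algorithm which uses at most $nm$ iterations and has the same output distribution for every $\Pi$.
\end{corollary}
\begin{proof}
Learn $\Ex(\Pi)$, and simulate the given attack on any completion of it.
\end{proof}

So \PR{} is optimal for every prior and for every goal that the attacker may have. Its guarantee also holds if different subsets of the residents take part in different iterations, because a wall formed by a subset is a wall of $\Pi$.

\subsection{Analysis of markets without spare seats}

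Theorem~\ref{thm:exact} bounds the number of iterations, but not the running time. It is NP-complete to decide whether some serial dictatorship uses a given house~\cite[Theorem~10]{akm}; see also~\cite{ss}. By adding a resident $h$ who ranks that house first, we see that deciding $\dep(h)\ge2$ is NP-hard in general. This obstacle disappears when there are no spare seats.

For $n=km$, call a hospital $d$ a \emph{leftover} for $h$ if the other residents can be assigned to all seats except one seat of $d$, so that none of them gets a hospital worse than $d$. This is a bipartite matching problem.

\begin{theorem}\label{thm:poly}
If $n>km$, then $\dep(h)=m$ for all $h$. If $n=km$, then $\dep(h)$ is the largest rank that $h$ gives to one of its leftovers. In both cases, $\Ex(\Pi)$ can be computed in polynomial time, and the attack of Theorem~\ref{thm:exact} can be run in polynomial time.
\end{theorem}
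\begin{proof}
If $n>km$, fill all seats without $h$ and apply Lemma~\ref{lem:trade} to $W=D$.

Let $n=km$. If $d$ is a leftover, Lemma~\ref{lem:trade} gives a wall on $D\setminus\{d\}$ that avoids $h$. So $\dep(h)$ is at least the rank of $d$. Conversely, take a wall that attains $\dep(h)$. Run a serial dictatorship with its guards first, in the order of their posts, and with $h$ last. The last seat belongs to a hospital $d$ outside the wall, so $d$ has rank at least $\dep(h)$. This seat was available to everyone, so $d$ is a leftover.

To find a readable resident, the attacker takes any completion $\Pi'$ of $K$, and computes the values $\dep(h)$ and the corresponding walls in $\Pi'$. If one of these values exceeds $|K_h|$, Lemma~\ref{lem:exit} gives a readable resident. Otherwise there is none, because every known wall is a wall of $\Pi'$.
\end{proof}

\section{Random Markets}

In this section the residents' lists are independent and uniformly random, $k$ is fixed, and $n\to\infty$. Constants may depend on $k$ and on the load.

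\subsection{Balanced markets}

We begin with the model of~\cite{source}. Although random lists are very dissimilar, almost nothing can be hidden.

\begin{theorem}\label{thm:balanced}
Let $k=1$ and $m=n$, with uniformly random lists. Then $\E[n-\dep(h)]=O(1)$. Moreover, $n-\dep(h)$ converges in distribution to a geometric variable on $\{0,1,\dots\}$ with mean $e-1$.
\end{theorem}
\begin{proof}
Fix $d$, and join each resident $g\ne h$ to the hospitals that it prefers to $d$. Then $d$ is a leftover if and only if this graph has a perfect matching between $H\setminus\{h\}$ and $D\setminus\{d\}$. This fails if some $g\neq h$ ranks $d$ first. If it fails although no such resident exists, Hall's theorem gives $t+1$ residents with nonempty neighborhoods inside a set of $t$ hospitals, where $1\le t\le n-2$.

A neighborhood is nonempty and inside a given $t$-set with probability $\frac1{n-t}-\frac1n$. The second kind of failure therefore has probability at most
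\[
\sum_{t=1}^{n-2}\binom{n-1}{t+1}\binom{n-1}{t}\left(\frac{t}{n(n-t)}\right)^{t+1}.
\]
For $t\le n/2$, the summand is at most $(2e)^{t+1}/(n\,t!)$. For $t>n/2$, put $u=n-t\ge2$. The summand is then at most $\min\{n^{2u},4^n\}\,u^{-n/2}$, which is at most $n^{50}2^{-n/2}$ for $u\le25$ and at most $(4/5)^n$ for $u>25$. The sum is thus $O(1/n)$.

The number of hospitals that no $g\ne h$ ranks first has mean $(1/e+o(1))n$ and variance $O(n)$. In expectation, only $O(1)$ of them fail to be leftovers. So the number $Y$ of leftovers satisfies $Y/n\to1/e$ in probability and $\Pr[Y<n/4]=O(1/n)$.

By Theorem~\ref{thm:poly}, $n-\dep(h)$ is the number of entries after the last leftover in the list of $h$. This list is independent of the set of leftovers. Hence $\Pr[n-\dep(h)\ge j]\to(1-1/e)^j$ for each $j$, and $\E[n-\dep(h)]=\E[(n-Y)/(Y+1)]=O(1)$.
\end{proof}

\subsection{The privacy threshold}

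From now on, $n/(km)\to\rho\in(0,1)$. Define
\[
F(\lambda)=\Pr[\mathrm{Poisson}(\lambda)\ge k],\qquad
\phi(\lambda)=\lambda\,(1-F(\lambda)),\qquad
\rho_k=\frac1k\max_{\lambda>0}\phi(\lambda).
\]
The derivative $\phi'(\lambda)=e^{-\lambda}\bigl(\sum_{i<k}\lambda^i/i!-\lambda^k/(k-1)!\bigr)$ changes sign exactly once, so $\phi$ is strictly increasing up to its maximum. We have $\rho_1=1/e$ and $\rho_2\approx0.42$. Since $\phi(\lambda)=\E[Z\mathbf 1_{Z\le k}]$ for $Z\sim\mathrm{Poisson}(\lambda)$, we always have $\rho_k<1$. A Chernoff bound at $\lambda=k-2\sqrt{k\ln k}$ gives $\rho_k=1-O(\sqrt{\log k/k})$ as $k$ grows.

We first find walls of constant size.

\begin{lemma}\label{lem:local}
Let $B\subseteq H$ be a fixed set with $|B|/m\to b>0$. Let $p$ be the limit of the increasing sequence $p_0=0$, $p_{s+1}=F(b/(1-p_s))$. Then $p=1$ or $\phi(b/(1-p))=b$.

For every $\xi>0$ there are constants $L,\Delta\ge1$ such that, for large $n$, one can compute from the lists of $B$ in polynomial time a set $G\subseteq D$ and a wall $V_d\ni d$ for each $d\in G$, with these properties:
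\begin{enumerate}
\item[(i)] $\E|G|\ge(p-\xi)m$;
\item[(ii)] every guard lies in $B$ and is posted at one of its first $L$ choices;
\item[(iii)] each $V_d$ shares a guard with $V_{d'}$ for at most $\Delta$ hospitals $d'\in G$, including $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $p<1$, then $p=F(b/(1-p))$, which gives the first claim.

Join each resident of $B$ to its first $L$ choices, and explore a ball of fixed radius around a hospital breadth-first. For each $j\le L$, the number of new residents that rank a newly reached hospital $j$th is asymptotically $\mathrm{Poisson}(b)$, and these numbers are asymptotically independent. The other choices of these residents are new with probability $1-o(1)$. The ball therefore converges in distribution to the ball in the following random tree. Each hospital has $\mathrm{Poisson}(b)$ child residents for each rank $j\le L$, and each resident has its other $L-1$ choices as children.

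In such a rooted tree, no hospital is \emph{$0$-fillable}. A hospital is \emph{$(s+1)$-fillable} if it has $k$ child residents that prefer only $s$-fillable hospitals to it. By Poisson thinning, the probability $q_s$ of being $s$-fillable satisfies
\[
q_0=0,\qquad q_{s+1}=F\bigl(b\,(1+q_s+\dots+q_s^{L-1})\bigr).
\]
For fixed $s$, we have $q_s\to p_s$ as $L\to\infty$. Fix $s$ and $L$ with $q_s>p-\xi/2$.

Let $G$ consist of the hospitals $d$ whose ball of radius $4s$ is a tree with at most $\Delta$ vertices in which the root $d$ is $s$-fillable. For large $\Delta$, this gives (i). A subtree witnessing that $d$ is $s$-fillable, ordered from the leaves to the root, is a wall $V_d$ satisfying (ii). It lies within distance $2s$ of $d$. If $V_d$ and $V_{d'}$ share a guard, then $d'$ is within distance $4s$ of $d$, which gives (iii).
\end{proof}

Above the threshold, almost every hospital lies in a small wall. This is not enough for a long prefix, which will contain exceptional hospitals and hospitals whose walls compete for a guard. The next lemma repairs both defects with a reserve of residents. Each repair may require further repairs, and we show that this process dies out. In running times, we count an operation on a random real number as one step.

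\begin{lemma}\label{lem:walls}
Let $\rho>\rho_k$ and $\eta\in(0,1)$. There are $\delta>0$ and $\ell_0$ such that the following holds for large $n$. Let $\ell\ge\ell_0$, and let $A\subseteq H$ be a fixed nonempty set with $|A|\ell\le\delta n$. Given a uniformly random matrix, a randomized polynomial-time procedure finds a set $A'\subseteq A$ with $\E|A\setminus A'|\le\eta|A|$, and a wall $W_h$ for each $h\in A'$, such that:
\begin{enumerate}
\item[(i)] $W_h$ contains the first $\ell$ choices of $h$;
\item[(ii)] the sets of guards are pairwise disjoint and disjoint from $A$;
\item[(iii)] every guard is posted at one of its first $\ell$ choices.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\beta>0$ with $(1-4\beta)\rho>\rho_k$, and put $\theta=\eta/16$ and $\sigma=\theta\beta/(2k^2)$. We will choose $\delta\le\beta$ with $\delta n\le m/4$. Take disjoint sets $B,R\subseteq H\setminus A$ of sizes $\lfloor(1-4\beta)n\rfloor$ and $\lceil2\beta n\rceil$. Apply Lemma~\ref{lem:local} to $B$, with a small $\xi$ chosen below. Here $b>\max\phi$, so $p=1$ and $\E|D\setminus G|\le\xi m$.

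For each $g\in A\cup R$, draw $m$ independent exponential variables of mean $1$, and attach them in increasing order to the list of $g$. Since the lists are uniform, the resulting values $z_{g,d}$ are independent exponential variables. Smaller values mean better hospitals.

\emph{The procedure.}
Initially the hospitals in $G$ are \emph{cheap}, all others are \emph{costly}, and the \emph{pool} is $R$. A queue holds residents $g$, each with a weight $w_g$ and an owner in $A$. It starts with the residents $h\in A$, each with weight $2\ell/m$ and owned by itself.

While the queue is nonempty, remove a resident $g$ and perform one \emph{step} for each hospital $d$, other than the post of $g$ if it has one. In this step, $g$ \emph{requests} $d$ if $z_{g,d}<w_g$. A request is served at once.
\begin{itemize}
\item If $d$ is cheap, give $V_d$ to the owner of $g$. Every $d'\in G$ whose wall shares a guard with $V_d$ becomes costly, including $d$.
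\item If $d$ is costly, remove from the pool the $k$ residents $g'$ with the smallest values $z_{g',d}$. Post these \emph{recruits} at $d$. Add them to the queue, with weights $w_{g'}=z_{g',d}$ and the same owner as $g$.
\end{itemize}
A recruit thus requests exactly the hospitals that it prefers to its post. Let $N$ be the number of requests so far, and $Z$ the total weight of the recruits so far. At the start and after each step, we abort unless
\begin{equation}\label{eq:safe}
Z\le\frac{\theta}{2k}\qquad\text{and}\qquad |D\setminus G|+\Delta N\le\sigma n .
\end{equation}
So before each step there are at most $\sigma n$ costly hospitals, and the pool has at least $2\beta n-k\sigma n\ge\beta n+k$ residents.

\emph{The expected weight.}
Reveal the lists of $B$ at the start. In a step, reveal only whether $z_{g,d}<w_g$, and the identities and weights of any new recruits. Let $\tau_d$ be the largest weight of a recruit posted at $d$ so far, or $0$ if there is none. For a resident $g'$ in the pool, $z_{g',d}$ is known only to exceed $\tau_d$. For a recruit, each value that has not been tested, other than its weight, is known only to exceed the corresponding bound from the time it left the pool. By memorylessness, the excesses over these bounds are conditionally independent exponential variables of mean $1$. So are the untested values of residents in $A$.

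The step $(g,d)$ therefore produces a request with conditional probability at most $w_g$. If $d$ is costly, each of the $k$ recruits then has expected weight at most $\tau_d+k/(\beta n)$. The conditional expected increase of $Z$ in this step is thus zero if $d$ is cheap, and otherwise at most
\[
w_g\,k\Bigl(\tau_d+\frac{k}{\beta n}\Bigr).
\]
The values $\tau_d$ and the set of costly hospitals only grow, and $\sum_d\tau_d\le Z$. Applying~\eqref{eq:safe} just before the last step performed for $g$, these bounds sum over all steps of $g$ to at most
\[
w_g\,k\Bigl(\frac{\theta}{2k}+\frac{k\sigma}{\beta}\Bigr)=\theta w_g .
\]
From now on, $Z$ and $N$ denote the final values. Let $Z_0=2|A|\ell/m$ be the total weight of $A$. There are at most $nm$ steps, and $\E Z$ is finite. Summing the conditional expectations gives $\E Z\le\theta(Z_0+\E Z)$, and hence $\E Z\le2\theta Z_0$. In the same way, the expected number of requests made by recruits is at most
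\begin{equation}\label{eq:requests}
m\,\E Z\le4\theta|A|\ell ,
\end{equation}
and $\E N\le m(Z_0+\E Z)\le3\delta n$. By Markov's inequality, the probability of aborting is at most
\[
\frac{8k\delta n}{m}+\frac{\xi m+3\Delta\delta n}{\sigma n}.
\]
We first choose $\xi$, which fixes $L$ and $\Delta$, and then $\delta$, so that this is at most $\eta/4$.

\emph{The walls.}
If we abort, let $A'=\emptyset$. Otherwise, obtain $A'$ by discarding each $h\in A$ that made fewer than $\ell$ requests or owns a recruit that made at least $\ell$ requests. The number of hospitals with $z_{h,d}<2\ell/m$ is binomial with mean at least $3\ell/2$, because $\ell\le m/4$. For large $\ell_0\ge L$, it is below $\ell$ with probability at most $\eta/4$. By~\eqref{eq:requests}, the expected number of recruits with at least $\ell$ requests is at most $\eta|A|/4$. Altogether, $\E|A\setminus A'|\le\eta|A|$.

For $h\in A'$, consider its recruits and the guards of the walls $V_d$ given to it. These sets of residents are disjoint for different $h$, and no resident has two posts. Let $W_h$ be the set of their posts. Each hospital of $W_h$ has at least $k$ of these residents, and each post is among the first $\ell$ choices of its resident. All requests were served, so $W_h$ contains the first $\ell$ choices of $h$ and every hospital that one of these residents prefers to its post. Keep $k$ residents at each hospital and apply Lemma~\ref{lem:trade}.
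\end{proof}

\begin{theorem}\label{thm:threshold}
Fix $k$, and let $n/(km)\to\rho\in(0,1)$, with uniformly random lists.
\begin{enumerate}
\item[(a)] If $\rho<\rho_k$, then $\E[\dep(h)]\to\lambda^*/(k\rho)$, where $\lambda^*$ is the smallest positive solution of $\phi(\lambda)=k\rho$. For $k=1$, the limit is $e^{\lambda^*}<e$.
\item[(b)] If $\rho>\rho_k$, then for every $\eta>0$ there is $\delta>0$ such that $\Pr[\dep(h)\ge\delta n]\ge1-\eta$ for large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is Lemma~\ref{lem:walls} with $A=\{h\}$ and $\ell=\lfloor\delta n\rfloor$.

For the upper bound in (a), generate the lists from independent uniform draws of hospitals, ignoring repetitions within a list. A hospital is \emph{crowded} once it has been drawn more than $k$ times in total. A resident is \emph{settled} if it has drawn and its latest draw is not crowded. While some resident is unsettled, one such resident draws.

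Suppose that this process stops. Then no execution of \PR{} rejects a resident from its last draw. Indeed, before the first such rejection, residents propose only to hospitals they have drawn, so an uncrowded hospital gets at most $k$ proposals. By Lemma~\ref{lem:gs}, $\sum_h\dep(h)$ is at most the number of draws.

Take the draws from one infinite sequence. Let $N(s)$ count those of the first $s$ draws whose hospital is uncrowded at time $s$. A resident draws again only after its hospital has become crowded. So, while the process runs, $N(s)$ is the number of settled residents. The process therefore needs more than $s$ draws only if $N(s)<n$. Fix $\lambda$ slightly above $\lambda^*$, so that $\phi(\lambda)>k\rho$, and let $s=\lceil\lambda m\rceil$. Then
\[
\E N(s)=s\Pr[\mathrm{Bin}(s-1,1/m)<k]=(\phi(\lambda)+o(1))\,m .
\]
Changing one draw changes $N(s)$ by at most $2k$. The bounded differences inequality gives $\Pr[N(s)<n]=e^{-\Omega(n)}$. By symmetry, $\limsup\E[\dep(h)]\le\lambda/(k\rho)$, and we let $\lambda$ decrease to $\lambda^*$.

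For the lower bound, apply Lemma~\ref{lem:local} with $B=H\setminus\{h\}$, $b=k\rho$ and $\xi<p$. Fix $i$. The list of $h$ is independent of $G$ and its walls. By (iii), its first $i$ choices lie in $G$ and have walls with disjoint guards with probability $\E[(|G|/m)^i]-o(1)$. By Jensen's inequality, this is at least $(p-\xi)^i-o(1)$. In that case we can merge the walls, and $\dep(h)>i$. Hence $\liminf\E[\dep(h)]\ge\sum_{i\ge0}p^i$. The upper bound forces $p<1$. So $b/(1-p)$ solves $\phi(\lambda)=b$, and $\sum_i p^i=1/(1-p)\ge\lambda^*/b$.

For $k=1$, we have $\rho=\lambda^*e^{-\lambda^*}$ and $\lambda^*<1$.
\end{proof}

\subsection{The number of iterations}

Finally, we determine how fast the exposed part leaks. The attack of Theorem~\ref{thm:exact} reads one entry per iteration. A probe can read many, but a resident may miss its next choice because other probed residents have filled it. The next lemma removes this ambiguity.

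\begin{lemma}\label{lem:parallel}
Suppose that all residents of a set $X$ are readable through the same known wall. A polynomial-time procedure always learns all their next choices. Suppose further that $|X|\le n^{1-\gamma}$ for a fixed $\gamma>0$, that their known prefixes have length at most $m/2$, and that the remainders of their lists are independent and uniform. Then, with probability $1-O(n^{-3})$, the procedure uses at most $2\lceil4/\gamma\rceil^2$ iterations.
\end{lemma}
\begin{proof}
Fix an order on $X$, and maintain a partition of $X$ into groups, initially singletons. In a \emph{pass}, color each resident by its position within its group. Probe each color class twice, in increasing and in decreasing order, with the sets $K_h$ as the sets $S_i$. Afterwards, unite the groups of any two residents of the same color who received the same hospital, in the same probe or in different ones. Stop after a pass that unites nothing, and output the hospitals received in its increasing probes.

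Suppose that $h$ misses its next choice $d$ in an increasing probe. By Lemma~\ref{lem:probe}, a smaller resident of the same color gets $d$. In the decreasing probe, $h$ or a larger resident of that color gets $d$. Distinct residents of the same color lie in different groups, so two groups are united. The output is therefore correct, and there are at most $|X|$ passes.

Let $j=\lceil4/\gamma\rceil$. Call two residents of $X$ adjacent if their next $j$ choices intersect. A component with more than $j$ residents contains a sequence of $j+1$ residents in which each one after the first is adjacent to an earlier one. The probability that such a sequence exists is at most
\[
|X|^{j+1}(2j^3/m)^j=O(n^{1-\gamma(j+1)})=O(n^{-3}).
\]
Assume that there is none. By induction along a probe, every probed resident gets one of its next $j$ choices, since at most $j-1$ earlier residents can hold one of them. Hence groups stay inside components, and the results in a component depend only on the colors in that component. If a pass unites nothing in a component, no later pass does. Each component allows at most $j-1$ unions. So there are at most $j$ passes, each with at most $2j$ probes.
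\end{proof}

\begin{theorem}\label{thm:rate}
Fix $k$, and let $n/(km)\to\rho\in(0,1)$, with uniformly random lists.
\begin{enumerate}
\item[(a)] The view of any attacker in $T\ge1$ iterations of \PR{} can be generated from prefixes of expected total length $O(n\sqrt T)$. Given these prefixes and the view, $\Pi$ is a uniformly random completion of them. In particular, the attacker learns $O(\min\{\sqrt T,n\})$ entries per resident in expectation.
\item[(b)] Let $\rho>\rho_k$ and $\varepsilon,\eta>0$. There is $c>0$ such that the following holds for large $n$ and all $T\ge n^\varepsilon$. Against every stable algorithm, a randomized polynomial-time attack uses at most $T$ iterations and learns the first $\lfloor c\min\{\sqrt T,n\}\rfloor$ choices of at least $(1-\eta)n$ residents in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\alpha=(1-\rho)/2$. At most $n/k$ hospitals can be full, so for large $n$ at least $\alpha m$ hospitals have a free seat at any time. Let $\ell=\lceil\sqrt T\rceil$. We may assume that $\ell<m$. Reveal the first $\ell$ entries of every list at the start, and reveal any further entry only when a proposal needs it. The unrevealed parts then remain independent and uniform.

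Let $r=\lceil2(n+m)/(\alpha\ell)\rceil$. The probability that some $r$ residents have their first $\ell$ choices outside a common set of at least $\alpha m$ hospitals is at most
\[
2^{n+m}(1-\alpha)^{r\ell}\le e^{-(n+m)}.
\]
This event depends only on the entries revealed at the start. Assume that it does not occur.

In each iteration, first make proposals that use revealed entries, until none is possible. Every unmatched resident has now been rejected by its first $\ell$ choices, so all of those are full. Thus at most $r-1$ residents are unmatched. Now finish the execution. A newly revealed entry is uniform among the hospitals that have not rejected the resident, and these include all hospitals with a free seat. With probability at least $\alpha$, the proposal therefore reduces the number of unmatched residents. This number never increases, so the iteration reveals at most $(r-1)/\alpha$ new entries in expectation.

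The expected total is at most $n\ell+T(r-1)/\alpha+nm\,e^{-(n+m)}=O(n\sqrt T)$. An unrevealed entry can be learned only if it is the sole remaining entry of its list. Together with $m=O(n)$, this gives the last claim.

(b) We may assume that $\varepsilon,\eta<1$, and it suffices to prove the claim with $3\eta$ in place of $\eta$. Take $\delta$ from Lemma~\ref{lem:walls}, with $\delta\le1$ and $\delta n\le m/4$. For a constant $c\le\delta$ chosen below, put
\[
\ell=\lfloor c\min\{\sqrt T,n\}\rfloor,\qquad
a=\Bigl\lfloor\frac{\delta n}{\ell}\Bigr\rfloor\ge\frac{\delta n}{2\ell},\qquad
J=\Bigl\lceil\frac{2\ell^2}{\delta\eta}\Bigr\rceil .
\]
For large $n$ we have $\ell\ge n^{\varepsilon/3}\ge\ell_0$. Call $h$ \emph{unfinished} if $|K_h|<\ell$. Ignoring the budget $T$ for now, the attacker runs $J$ phases of the following form.
\begin{enumerate}
\item Sample a uniform completion $\Pi'$ of $K$ and an independent uniform set $A$ of $a$ residents. Apply Lemma~\ref{lem:walls} to $\Pi'$ and $A$.
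\item For each unfinished $h\in A'$, apply Lemma~\ref{lem:exit} to $W_h$ with $i=\ell$. This gives a known initial segment of $W_h$ and a resident $x_h$ that is readable through it.
\item Merge these segments. Use Lemma~\ref{lem:parallel} to learn the next choices of all the residents $x_h$, and append them to $K$. Forget everything else that was observed.
\end{enumerate}
Each $x_h$ is $h$ or a guard of $W_h$. By Lemma~\ref{lem:walls}(ii), the residents $x_h$ are distinct, and the merged wall avoids all of them. So the third step is valid. By Lemma~\ref{lem:walls}(iii), every $x_h$ is unfinished, so no prefix ever grows beyond length $\ell$.

The entries appended in a phase are selected using only $K$ and the attacker's coins. By induction, given these coins and the history of $K$, the true matrix is a uniform completion of $K$. The sampled matrix $\Pi'$ therefore has the same unconditional distribution as $\Pi$, which is uniform. It is also independent of $A$. Thus $\E|A\setminus A'|\le\eta a$ in every phase.

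Let $u$ be the expected fraction of unfinished residents after the last phase. In every phase, $A$ contains at least $ua$ unfinished residents in expectation. So each phase appends at least $(u-\eta)a$ entries in expectation. At most $n\ell$ entries are appended in total, and hence
\[
u\le\eta+\frac{n\ell}{aJ}\le2\eta .
\]
Each phase reads at most $a\le n^{1-\varepsilon/3}$ residents, and $J=O(n^2)$. By Lemma~\ref{lem:parallel}, with probability $1-O(1/n)$ all phases together use at most $2\lceil12/\varepsilon\rceil^2J$ iterations. This is at most $T$ if $c$ is small enough. Stopping after $T$ iterations therefore increases $u$ by at most $O(1/n)$.
\end{proof}

For $\rho_k<\rho<1$, Theorems~\ref{thm:threshold}(b) and~\ref{thm:rate}(a) show that $\Omega(n^2)$ iterations are needed to learn the whole exposed part from \PR. In these markets, the number of iterations in Theorem~\ref{thm:exact} is thus optimal up to a constant factor.

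\section{Conclusion}

We determined the information that stability forces a server to give to fully colluding hospitals with complete lists. It is each resident's list down to the worst outcome of a serial dictatorship, and the resident-proposing Gale-Shapley algorithm gives away exactly this. For uniformly random lists, it is nearly everything in a balanced one-to-one market, and a constant number of entries per resident when the load is below $\rho_k$. Better protection has to come from spare seats, from a limit on repeated runs or on the hospitals' reports, or from relaxing stability.

Several questions remain open. Our attack matches the square-root bound only for $T\ge n^\varepsilon$, and we have not analyzed the critical load $\rho=\rho_k$. It would be useful to locate the threshold for correlated preferences. Finally, our attacks control every hospital, and we do not know whether a most private stable algorithm exists when only some of them collude.

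\end{document}
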